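# Understanding the Division Gate: Exact Size Exponents for Ratio Networks and Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional densities and optimal diffusion denoisers are ratios, and Sun et al. proposed to approximate them by two shallow networks followed by one SignReLU division gate. We determine what this gate contributes. Let $G$ be any continuous function, and let $f$ be a bounded shallow network of norm $B$ in any dimension. In the worst case, approximating $G\circ f$ uniformly to a given non-critical accuracy takes $B^{2k+o(1)}$ neurons. Without the gate, $k$ is the degree a polynomial needs to approximate $G$ to that accuracy. With the gate, it is the degree a rational function needs. The lower bounds allow arbitrary activations and weights. We then find the corresponding law for Denoising Diffusion Probabilistic Models (DDPMs). For kernel-induced densities within a small relative distance $\delta$ of the Gaussian, trained shallow denoisers of width $B^a$ generate a distribution with worst-case Kullback–Leibler (KL) risk of exact order $\delta^{2\lceil a/2\rceil}$, whenever $a$ is not an even integer. With a division gate, the risk tends to zero for every $a>2$.

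## 1 Introduction

A conditional density is a joint density divided by a marginal, and the optimal reverse predictor of a DDPM is a quotient of two Gaussian integrals. Sun et al. [1] build this structure into the network. They approximate the numerator and the denominator by shallow networks and combine them with the exact SignReLU division gate of [2]. Their results are upper bounds. This leaves open whether the gate is needed, what it cannot do, and whether it changes the distribution that a trained model generates.

Let $\Omega$ be the closed unit ball of $\mathbb R^d$. We measure shallow networks by width and by norm. The class
$$\Sigma_n=\Big\{\sum_{i=1}^n\rho_i(w_i\cdot x):\ w_i\in\mathbb R^d,\ \rho_i\in C(\mathbb R)\Big\}$$
contains every network with one hidden layer of $n$ neurons and continuous activations. The variation norm is
$$\|f\|_{\mathcal V}=\inf\Big\{|\mu|:\ f(x)=\int_{S^{d-1}\times[-2,2]}(w\cdot x+c)_+\,d\mu(w,c)\ \text{ on }\Omega\Big\}.$$
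It is finite on the kernel-induced class of [1]. SignReLU is the activation $\sigma(u)=u$ for $u>0$ and $\sigma(u)=u/(1-u)$ for $u\le0$.

**Related work and background.** Functions of norm $B$ need only $O(B^2/\varepsilon^2)$ neurons for accuracy $\varepsilon$, in any dimension [3]. A second hidden layer can produce functions that are much harder for shallow networks [4, 5, 6, 7], also with unrestricted weights on compact domains [8]. Conversely, Venturi et al. [9] flatten a second layer by replacing its activation with a polynomial, and our upper bounds use their idea. We know of no earlier result that determines the cost of flattening a general nonlinearity, or the power of a quotient of two shallow networks. Telgarsky [10] compares deep ReLU networks with quotients of polynomials.

For diffusion models, Tzen and Raginsky [11] implement ratio-type drifts by networks with an approximate division. Dogariu and Bruna [12] prove width lower bounds for approximating scores by shallow networks. Montanari and Vu [13] show that near-optimal efficient drifts can sample incorrectly when there is an information–computation gap. Our DDPM result is unconditional and gives matching bounds for the generated law.

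**Our approach and scope.** We construct a positive averaging operator that turns small networks into low-degree polynomials and turns $G\circ f$ into $G$. Since it is positive, it also turns ratio networks into rational functions. This is a continuous analogue of lifting in communication complexity [14, 15]. It uses moment matching [16] and the orthogonal expansion of ridge functions [5, 17]. For nearly vanishing denominators we adapt the matrix rescaling used in sign-rank lower bounds [18, 19]. The diffusion results concern the population training objective, and we do not study sampling error.

**Our contributions.**

- **Exact exponents.** For every continuous outer function, we determine the width and norm exponents of shallow networks and of ratio networks (Theorem 1).
- **Vanishing denominators.** The rational degree still gives a lower bound when the denominator is exponentially small. This covers softmax networks (Theorem 2).
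- **Diffusion models.** We determine the order of the KL risk of trained shallow DDPMs at polynomial widths, and show that a division gate removes it (Theorems 3 and 4).

## 2 Analysis on "$\frac{f_1}{f_2}$-type" networks

Fix a continuous $G:[-1,1]^p\to\mathbb R$ and $\varepsilon>0$. Define
$$E_k(G)=\inf_P\|G-P\|_\infty,\qquad R_k(G)=\inf_{P,\ Q>0}\|G-P/Q\|_\infty,$$
where $P$ and $Q$ are polynomials of total degree at most $k$. Let $\mathcal F(B)$ consist of all maps $f=(f_1,\dots,f_p):\Omega\to[-1,1]^p$, in all dimensions $d$, with $\|f_i\|_{\mathcal V}\le B$.

We consider the least size that suffices to approximate $G\circ f$ uniformly within $\varepsilon$ for every $f\in\mathcal F(B)$, in four models.

| Cost | Approximant | Size |
|---|---|---|
| $W(B)$ | $h\in\Sigma_n$ | $n$ |
| $M(B)$ | $h$ with $\lVert h\rVert_{\mathcal V}\le M$ | $M$ |
| $W^{\div}(B)$ | $h_1/h_2$ with $h_i\in\Sigma_n$ and $1\le h_2\le\log B$ | $n$ |
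| $M^{\div}(B)$ | $h_1/h_2$ with $\lVert h_i\rVert_{\mathcal V}\le M$ and $h_2\ge1$ | $M$ |

The range $[1,\log B]$ relaxes the constant denominator range assumed in [1].

**Theorem 1.** *Let $k\ge1$ and $B\to\infty$.*

1. *If $E_k(G)<\varepsilon<E_{k-1}(G)$, then $W(B)=B^{2k+o(1)}$ and $M(B)=B^{k+o(1)}$.*
2. *If $R_k(G)<\varepsilon<R_{k-1}(G)$, then $W^{\div}(B)=B^{2k+o(1)}$ and $M^{\div}(B)=B^{k+o(1)}$.*

*ReLU and SignReLU neurons attain the width bounds.*

Classical approximation theory now gives the exponents explicitly.

**Corollary 1.** *(a) Consider $f_1/f_2$ with $\|f_i\|_{\mathcal V}\le B$, $|f_1|\le1$ and $1\le f_2\le\kappa$, where $\kappa>1$. Put $e_0=1$ and*
$$e_k=\frac{\kappa-1}{2\kappa}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{k-1}\qquad(k\ge1).$$
*If $e_k<\varepsilon<e_{k-1}$, then $W(B)=B^{2k+o(1)}$ and $W^{\div}(B)=B^{2+o(1)}$.*

*(b) Consider $|f|$, and let $\varepsilon\to0$ outside a countable set. The exponent of $W$ is asymptotic to $(0.5603\ldots)/\varepsilon$. The exponent of $W^{\div}$ is asymptotic to $2\pi^{-2}\log^2(1/\varepsilon)$.*

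For example, take a denominator in $[1,4]$ and accuracy $0.01$. The gate reduces the width from $B^{10+o(1)}$ to $B^{2+o(1)}$. On the other hand, two hidden layers approximate $|f|$ with $O(B^2/\varepsilon^2)$ neurons. So the gate cannot be removed at cost polynomial in $B$ and $1/\varepsilon$, and it cannot replace a second layer at such a cost.

The lower bounds come from the following proposition, whose hard function does not depend on $G$. The upper bounds come from the lemma after it.

**Proposition 1.** *Fix $p\ge1$ and $\eta\in(0,1)$. There is $c>0$ such that, for all large $B$, there exist $f\in\mathcal F(B)$ in dimension $d\le B^\eta$ and probability measures $\nu_\theta$ on $\Omega$, indexed by $\theta\in[-1,1]^p$, with the following properties.*

*(a) $\nu_\theta(|f-\theta|_\infty>B^{-c})\le\exp(-B^c)$ for every $\theta$.*

*(b) The function $\mathcal Th(\theta)=\int h\,d\nu_\theta$ is a polynomial. For every $k\ge1$, the sum of its terms of degree at least $k$ is bounded on $[-1,1]^p$ by $3\|h\|_{\mathcal V}B^{-(1-\eta)k}$. If $h\in\Sigma_n$, it is also bounded by $\sqrt n\,\|h\|_\infty B^{-(1-\eta)k}$.*

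**Lemma 1.** *Let $P$ be a polynomial of degree at most $k$, and let $f\in\mathcal F(B)$ with $B\ge2$. There is $g$ with $\|g-P\circ f\|_\infty\le C_{P,k}/B$ and $\|g\|_{\mathcal V}\le C_{P,k}B^k\log B$.*

**Sketch proof of Theorem 1.** Integrate $|h_1-G(f)h_2|\le\varepsilon h_2$ against $\nu_\theta$. Part (a) replaces $G(f)$ by $G(\theta)$. If the networks are too small, part (b) replaces them by polynomials of degree below $k$, contradicting the choice of $\varepsilon$. The full proof is in Appendix A.4.

The next theorem allows the denominator to come exponentially close to zero.

**Theorem 2.** *Let $p=1$, $k\ge1$, $0<\varepsilon<R_{k-1}(G)$ and $\eta>0$. For all large $B$ there is $f\in\mathcal F(B)$ with the following property. If $h_1,h_2\in\Sigma_n$, $e^{-H}\le h_2\le1$ on $\Omega$, and $\|h_1/h_2-G\circ f\|_\infty\le\varepsilon$, then*
$$n(1+H)\ge B^{k-\eta}.$$

For a softmax network $\sum_ia_ie^{w_i\cdot x+c_i}/\sum_ie^{w_i\cdot x+c_i}$, one can take $H=2\max_i|w_i|$. The proof is in Appendix A.5.

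## 3 Error analysis of diffusion models

### 3.1 Problem formulation

Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. For a scalar or vector function $g$, let $\|g\|_{(s)}$ be the infimum of $\int(1+|y|)^s\,d|\mu|(y)$ over the representations $g(x)=\int e^{ix\cdot y}d\mu(y)$. These are kernel-induced functions with a trigonometric kernel. We use a Gaussian reference measure in place of the cube in [1].

**Assumption 1.** The target law is $q_0=f\gamma$, with $\|f\|_{(2)}\le B$ and $|f-1|\le\delta\le\frac12$. The dimension is arbitrary. The noise schedule satisfies $0<\beta_t\le B^{-5}$ and $\alpha_T\le1/B$, where $\alpha_t=\prod_{j\le t}(1-\beta_j)$.

**The forward process.** Let $Z_0\sim q_0$ and $Z_t=\sqrt{1-\beta_t}\,Z_{t-1}+\sqrt{\beta_t}\,W_t$, with independent $W_t\sim\gamma$. Write $\mathbf Q$ for the law of the path. For a function $g$, put
$$g_t(z)=\int g(\sqrt{\alpha_t}\,z+\sqrt{1-\alpha_t}\,w)\,d\gamma(w).$$
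Then $Z_t\sim q_t=f_t\gamma$, and the Bayes predictor is
$$f_{\rho,t}(z)=\mathbb E[Z_{t-1}\mid Z_t=z]=\sqrt{1-\beta_t}\,z+\frac{\beta_t}{\sqrt{1-\beta_t}}\,s_t(z),\qquad s_t=\frac{\nabla f_t}{f_t}.\tag{1}$$

**The backward process.** A denoiser is a sequence $v=(v_t)$ of vector fields. Define $\phi_t$ by putting $v_t$ in place of $s_t$ in (1). The backward process starts from $\gamma$ and has transitions $\mathcal N(\phi_t(z),\beta_tI)$. Its path law is $\mathbf P_v$ and its output law is $\hat p_0$.

A *shallow denoiser* of width $n$ has $v_t(z)=\sum_{i\le n}a_{t,i}\,\sigma(w_{t,i}\cdot z+c_{t,i})$, with $a_{t,i}\in\mathbb R^d$ and no restriction on the weights. A *ratio denoiser* has $v_t=h_{1,t}/\max\{h_{2,t},\frac12\}$, where both networks are shallow of width $n$ and $h_{2,t}$ is scalar.

**Excess KL risk.** The training objective is $\sum_t(2\beta_t)^{-1}\mathbb E|Z_{t-1}-\phi_t(Z_t)|^2$. It exceeds its Bayes value by
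$$\mathcal E(v)=\frac12\sum_t\lambda_t\int|v_t-s_t|^2\,dq_t,\qquad\lambda_t=\frac{\beta_t}{1-\beta_t}.$$
With $D_0=D_{KL}(\mathbf Q\|\mathbf P_s)$, data processing gives
$$D_{KL}(q_0\|\hat p_0)\le D_{KL}(\mathbf Q\|\mathbf P_v)=D_0+\mathcal E(v).\tag{2}$$

### 3.2 Approximation error

**Theorem 3.** *Fix $a>0$ and an integer $k\ge1$, and let $n=\lfloor B^a\rfloor$. The following hold as $B\to\infty$, uniformly under Assumption 1.*

1. *$D_0=O(1/B)$.*
2. *If $a>2(k-1)$, some shallow denoiser of width $n$ has $\mathcal E(v)\le\delta^{2k}+o(1)$.*
3. *If $a>2$, some ratio denoiser of width $n$ has $\mathcal E(v)=o(1)$.*

The shallow denoiser replaces $1/f_t$ by a truncated geometric series. The proof is in Appendix B.

### 3.3 Excess KL risk

Inequality (2) goes in one direction only, since errors made at different steps could cancel in the output law. The next theorem shows that they do not cancel for near-minimizers of the objective.

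**Theorem 4.** *Fix an integer $k\ge1$ and $a\in(2k-2,2k)$. Put $c_k=(k-1)!/k^k$, fix $0<\delta\le c_k/100$, and let $n=\lfloor B^a\rfloor$. Call a shallow denoiser of width $n$ trained if its objective is within $\delta^{2k}$ of the infimum over that class. The following hold for all large $B$.*

1. *For every target and schedule in Assumption 1, every trained shallow denoiser satisfies*
$$D_{KL}(q_0\|\hat p_0)\le3\delta^{2k}.$$
2. *There is such a target, in a dimension depending only on $a$, for which every admissible schedule and every trained shallow denoiser give*
$$D_{KL}(q_0\|\hat p_0)\ge\tfrac1{16}c_k^2\,\delta^{2k}.$$

*In contrast, if $a>2$, every ratio denoiser of width $n$ whose objective is within $\tau$ of the infimum over its class has $D_{KL}(q_0\|\hat p_0)\le\tau+o(1)$.*

Without the gate, each further factor $\delta^2$ in the risk therefore costs a factor $B^2$ in width.

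**Sketch proof of Theorem 4.** We take $f$ to be a sum of oscillating functions of $k$ separate blocks of variables. The division in (1) creates their $k$-fold product, with amplitude $\delta^k$. A network of width $B^a$ is almost orthogonal to this product. A first-order identity for the path likelihood carries the missing correlation to the output law. The full proof is in Appendix C.

## 4 Conclusion

At the level of size exponents, a shallow network acts on bounded shallow features as a polynomial does, and one division gate lets it act as a rational function. For DDPMs with kernel-induced targets, this difference governs the KL risk of the generated distribution.

Three questions remain open. Theorem 1 excludes the critical accuracies $E_k(G)$ and $R_k(G)$. For exponentially small denominators, our bounds differ by a factor two in the exponent. Finally, the lower bound in Theorem 4 requires $\delta$ to be small in terms of $k$.

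## Appendix A. Analysis on "$\frac{f_1}{f_2}$-type" networks

We use three standard facts. First, $\|g\|_\infty\le3\|g\|_{\mathcal V}$. Second, Taylor's formula with integral remainder gives
$$\|\psi(w\cdot x+c)\|_{\mathcal V}\le2\|\psi\|_\infty+|w|\,\|\psi'\|_\infty+|w|\int_{c-|w|}^{c+|w|}|\psi''|.\tag{3}$$
Third, sampling $n$ neurons and applying symmetrization and contraction gives a ReLU network $h$ with
$$\|h-g\|_\infty\le C\|g\|_{\mathcal V}/\sqrt n,\tag{4}$$
where $C$ is absolute. The same holds for SignReLU, because $|\sigma(Nu)/N-u_+|\le1/N$.

Throughout the appendices, $r\ge10$ is a fixed integer. We let $K$ be the largest power of two with $K^{r/2+5}\le B$, and put $L=\lceil K^{1+1/r}\rceil$. Trigonometric polynomials have period $1$, and $e_\omega(x)=e^{2\pi i\omega\cdot x}$.

### A.1 A flat function and its correlation with ridge sums

The Rudin–Shapiro signs $\epsilon_0,\dots,\epsilon_{K-1}$ satisfy $|\sum_j\epsilon_je^{ij\vartheta}|\le\sqrt{2K}$ for every $\vartheta$ [20]. Let $u$ be the odd periodic function equal to $\epsilon_j$ on $(\frac j{2K},\frac{j+1}{2K})$. Then $|\hat u|\le\sqrt{2/K}$. The same bound holds for the normalized discrete Fourier transform of its $2K$ step values.

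Let $\tilde u$ be the convolution of $u$ with the Fejér kernel $\sin^2(\pi Lt)/(L\sin^2\pi t)$. This kernel is at most $1/(4Lt^2)$ for $|t|\le\frac12$. Hence
$$|\tilde u(x)-u(x)|\le\frac1{L\ell}\quad\text{whenever }\operatorname{dist}\big(x,\tfrac1{2K}\mathbb Z\big)\ge\ell.\tag{5}$$

Define $b(x)=\prod_{j=1}^r\tilde u(x_j)$. It has degree at most $L$ in each variable, is odd in $x_1$, and satisfies $|b|\le1$. Moreover,
$$\|\hat b\|_\infty\le(2/K)^{r/2},\qquad\sum_\omega(1+|\omega|)^2|\hat b(\omega)|\le C_rK^{r/2+3},\qquad\int_{[0,1]^r}b^2\ge1-6rK^{-1/(2r)}.\tag{6}$$
The second bound follows from Cauchy–Schwarz and Parseval. The third follows from (5) with $\ell=(KL)^{-1/2}$.

**Lemma 2.** *Let $z=(z_1,\dots,z_m)$ with $z_l=x_l+y_l\in\mathbb R^r$, all summands being independent. Assume one of the following.*

- *Each $x_l$ is uniform on the ball of radius $\frac12$, and each $y_l$ is uniform on $[-\frac12,\frac12]^r$.*
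- *$x_l\sim\mathcal N(0,\frac14I)$ and $y_l\sim\mathcal N(0,(\alpha-\frac14)I)$, with $\frac12\le\alpha\le1$.*

*Let $\Psi$ be a trigonometric polynomial of degree at most $L$ in each variable. If $h$ is a sum of $n$ square-integrable ridge functions, then*
$$|\mathbb E\,h(z)\Psi(z)|\le\sqrt n\,(C_rL)^m\,\|\hat\Psi\|_\infty\,(\mathbb E\,h(z)^2)^{1/2}.$$

*Proof.* In $L^2$ of the law of $x_1$, let $H_j$ be the space of orthogonal polynomials of degree $j$, and let $\Pi_j$ be its projection.

For a unit vector $w$, conditioning a polynomial on $w\cdot x_1$ gives a polynomial in $w\cdot x_1$ of no larger degree. This is clear for the Gaussian. For the ball, the slices are centered balls of squared radius $\frac14-(w\cdot x_1)^2$, and their odd moments vanish. It follows that the $j$th orthogonal polynomial of the scalar $w\cdot x_1$ belongs to $H_j$.

A ridge function of $x+y$ depends on $x$ through one linear form in each block. Its component in $H_{\mathbf j}=H_{j_1}\otimes\dots\otimes H_{j_m}$ therefore lies on a line that does not depend on $y$. So, for almost every $y$, the function $h(\cdot+y)$ belongs to a fixed space
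$$V=\bigoplus_{\mathbf j}V_{\mathbf j},\qquad V_{\mathbf j}\subset H_{\mathbf j},\quad\dim V_{\mathbf j}\le n.$$

Let $\Gamma=\sum_{|\omega|_\infty\le L}\langle\cdot,e_\omega\rangle e_\omega$ act on one block. Modulo $\mathbb Z^r$, both $x_l$ and $y_l$ have densities bounded by $C_r$. Parseval's identity in $y$ gives
$$\mathbb E_y\|P_V\Psi(\cdot+y)\|^2\le C_r^m\|\hat\Psi\|_\infty^2\operatorname{tr}(P_V\Gamma^{\otimes m})\le C_r^m\|\hat\Psi\|_\infty^2\;n\Big(\sum_j\|\Pi_j\Gamma\Pi_j\|\Big)^m.$$

The density bound for $x_1$ gives $\|\Gamma\|\le C_r$. Taylor's formula gives, for $j\ge1$,
$$\|\Pi_je_\omega\|\le\frac{\|(2\pi\omega\cdot x_1)^j\|}{j!}\le\Big(\frac{C_rL}{\sqrt j}\Big)^j.$$
Thus $\|\Pi_j\Gamma\Pi_j\|\le(2L+1)^r4^{-j}$ once $j\ge C_r'L^2$, and so $\sum_j\|\Pi_j\Gamma\Pi_j\|\le C_r''L^2$. Finally, apply Cauchy–Schwarz to $\mathbb Eh\Psi=\mathbb E_y\mathbb E_x[h(\cdot+y)\,P_V\Psi(\cdot+y)]$. ∎

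We will use that, for large $K$,
$$C_rL\,(2/K)^{r/2}\le K^{2-r/2}.\tag{7}$$

### A.2 Proof of Proposition 1

Choose $r$ with $r/2-4>(1-\eta)(r/2+5)$. Let $d=prK$, which is at most $B^\eta$ for large $B$. Write $z=\sqrt d\,x$ and split $z$ into blocks $z_{i,l}\in\mathbb R^r$, for $i\le p$ and $l\le K$. Set
$$f_i=\frac1K\sum_{l=1}^Kb(z_{i,l}).$$
Then $|f_i|\le1$. By (3) and (6), $\|f_i\|_{\mathcal V}\le C_r\,dK^{r/2+3}\le B$ for large $B$.

Let $\nu$ be the law under which the blocks are distributed as in the first case of Lemma 2. Then $z\in[-1,1]^d$, so $x\in\Omega$, and $z$ is uniform modulo $\mathbb Z^d$. Since $b$ has mean zero,
$$d\nu_\theta=\prod_{i,l}\big(1+\theta_ib(z_{i,l})\big)\,d\nu$$
is a probability measure.

(a) Under $\nu_\theta$, the variables $b(z_{i,l})$ are independent with mean $\theta_i\int b^2$. By Hoeffding's inequality and (6),
$$\nu_\theta\big(|f-\theta|_\infty>K^{-1/4}+6rK^{-1/(2r)}\big)\le2p\,e^{-\sqrt K/2}.$$
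This gives (a) for a small enough $c$.

(b) Expanding the product gives
$$\mathcal Th(\theta)=\sum_S\Big(\prod_{(i,l)\in S}\theta_i\Big)\int h\prod_{(i,l)\in S}b(z_{i,l})\,d\nu .$$
Let $h\in\Sigma_n$. Fix the blocks outside $S$ and apply Lemma 2 with (7). The integral is at most $\sqrt n\|h\|_\infty K^{(2-r/2)|S|}$ in absolute value. There are at most $(pK)^m$ sets of size $m$. For large $B$ and all $k\ge1$,
$$\sum_{m\ge k}(pK^{3-r/2})^m\le K^{(4-r/2)k}\le B^{-(1-\eta)k}.$$
This proves the bound for $\Sigma_n$. For the norm bound, apply it to single ReLU neurons and integrate. ∎

### A.3 Proof of Lemma 1

Write each $f_i$ as an integral of neurons. It suffices to show that a product of $m\le k$ neurons can be approximated within $C2^{-J}$ by a function of norm $C(J+1)$. We then integrate and take $J=\lceil(k+1)\log_2B\rceil$.

Choose a smooth $\rho$ with $\rho(t)=t_+$ for $|t|\ge1$. Let $\varphi_0\in C_c^\infty$ agree with $\rho$ on $[-3,3]$. For $j\ge1$, let $\varphi_j(t)=\rho(t)-2\rho(t/2)$, which is also in $C_c^\infty$. By telescoping,
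$$\sum_{j=0}^J2^{-j}\varphi_j(2^jt)=2^{-J}\rho(2^Jt)=t_++O(2^{-J})\qquad(|t|\le3).$$

Only finitely many functions $\Phi=\varphi_{j_1}\otimes\dots\otimes\varphi_{j_m}$ occur. Fourier inversion in polar coordinates gives
$$\Phi(t)=\int_{S^{m-1}}\psi_e(e\cdot t)\,de,\qquad\hat\psi_e(\zeta)=C_m|\zeta|^{m-1}\hat\Phi(\zeta e).$$
The functions $\psi_e$ and $\psi_e'$ are uniformly bounded. So is $\|\psi_e''\|_{L^1}$, because $\zeta^2\hat\psi_e$ is bounded in $H^1(\mathbb R)$.

By (3), the function $\prod_i\varphi_{j_i}(2^{j_i}(w_i\cdot x+c_i))$ thus has norm at most $C2^{\max_ij_i}$. The product of the $m$ truncated series has norm at most
$$C\sum_{0\le j_1,\dots,j_m\le J}2^{\max_ij_i-\sum_ij_i}\le C\,m2^{m-1}(J+1).\qquad∎$$

### A.4 Proof of Theorem 1 and Corollary 1

*Upper bounds.* Choose $P,Q$ of degree at most $k$ with $\|G-P/Q\|_\infty<\varepsilon$, scaled so that $Q\ge2$. Apply Lemma 1 to both. For large $B$, the quotient of the approximants has error below $\varepsilon$, its denominator lies in $[1,\log B]$, and both norms are $O(B^k\log B)$. By (4), the same holds with $O(B^{2k}\log^2B)$ neurons. For part 1, apply this argument to a single polynomial.

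*Lower bounds.* We treat both parts together, with $h_2=1$ in part 1. Suppose that, for some $\zeta>0$ and along a sequence $B\to\infty$, width $B^{2k-\zeta}$ or norm $B^{k-\zeta}$ suffices. Apply Proposition 1 with $\eta k<\zeta/2$, and let $h_1/h_2$ approximate $G\circ f$.

In the width models $\|h_i\|_\infty=O(\log B)$, and in the norm models $\|h_i\|_\infty=O(B^k)$. In either case, part (b) gives polynomials $P_i$ of degree below $k$ with $\mathcal Th_i=P_i+o(1)$ uniformly. For every $\theta$,
$$|h_1-G(\theta)h_2|\le\big(\varepsilon+|G(f)-G(\theta)|\big)h_2.$$
Integrate against $\nu_\theta$, using part (a) and the uniform continuity of $G$. The exceptional set contributes $O(B^ke^{-B^c})$. Hence, uniformly in $\theta$,
$$|\mathcal Th_1-G\,\mathcal Th_2|\le(\varepsilon+o(1))\,\mathcal Th_2+o(1).$$
Since $\mathcal Th_2\ge1$, we get $P_2>0$ and $\|G-P_1/P_2\|_\infty\le\varepsilon+o(1)$. This contradicts $\varepsilon<R_{k-1}(G)$. In part 1 we have $P_2=1$, and it contradicts $\varepsilon<E_{k-1}(G)$. ∎

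*Corollary 1(a).* An affine change of $f_2$ alters the norm bound only by constants. So we may take $G(x,y)=x/y$ on $[-1,1]\times[1,\kappa]$. Here $E_0=R_0=1$ and $R_1=0$.

For $k\ge1$, $E_k(G)$ equals the best error for $1/y$ by polynomials of degree $k-1$. One inequality uses approximants of the form $xP(y)$. The other uses $\frac12(P(1,y)-P(-1,y))$, which has degree at most $k-1$. Chebyshev's formula [21] states that, on $[-1,1]$ and for $a>1$,
$$E_j\Big(\frac1{a+y}\Big)=\frac{(a-\sqrt{a^2-1})^j}{a^2-1}.$$
Taking $a=(\kappa+1)/(\kappa-1)$ and multiplying by $2/(\kappa-1)$ gives $E_k(G)=e_k$.

*Corollary 1(b).* Use Bernstein's limit $kE_k(|x|)\to0.28016\ldots$ [22] and Stahl's limit $e^{\pi\sqrt k}R_k(|x|)\to8$ [23]. ∎

### A.5 Proof of Theorem 2

Fix $\varepsilon'$ with $\varepsilon<\varepsilon'<R_{k-1}(G)$.

*Step 1: a finite grid.* There is $m$ for which no polynomials $P,Q$ of degree below $k$, with $Q\not\equiv0$, satisfy
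$$|P-GQ|\le\varepsilon'Q\quad\text{on }\{-1+2j/m:0\le j\le m\}.\tag{8}$$
Otherwise, normalize $\|P\|_\infty+\|Q\|_\infty=1$ and let $m\to\infty$. A limit pair is nonzero and satisfies the inequality on $[-1,1]$. Then $Q\not\equiv0$ and $P/Q$ is bounded. Cancelling common factors gives $R_{k-1}(G)\le\varepsilon'$, a contradiction.

Fix such an $m$ and let $d=rm$. In the coordinates $z$ obtained by dilating $\Omega$ by $\sqrt d$, set $f=\frac1m\sum_{l\le m}b(z_l)$. As before, $f\in\mathcal F(B)$ for large $B$. Below, constants may depend on $d$ and $G$.

*Step 2: reduction to matrices of low rank.* Define
$$X=\{\tfrac j{2K}:-K\le j<K\}^d,\qquad Y=X+\tfrac1{4K}(1,\dots,1).$$
Both sets lie in the ball $D$ of radius $\sqrt d/2$. For $(x,y)\in X\times Y$, let $\xi_l(x,y)\in\{\pm1\}$ be the product of $u$ over the coordinates of block $l$ of $x+y$. Let $\bar\xi=\frac1m\sum_l\xi_l$. By (5), $f(x'+y)=\bar\xi(x,y)+o(1)$ uniformly for $|x'-x|\le1/(8K)$.

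View $D$ as the projection of the sphere of the same radius in $\mathbb R^{d+1}$, and lift $x$ to a point $\tilde x$ of that sphere. Put $N=\lceil(1+H)K^3\rceil$. Let $\mu_x$ be the projection of the probability measure with density proportional to $(1+\cos\angle(\tilde x,\cdot))^N$. Comparing with a cap of angular radius $c/K$ gives
$$\mu_x\big(|x'-x|>\tfrac1{8K}\big)\le CK^de^{-cN/K^2}=o(1)\,e^{-H},$$
uniformly in $H\ge0$.

Define $A_i(x,y)=\int h_i(x'+y)\,d\mu_x(x')$. Since $e^{-H}\le h_2\le1$, for large $B$ we have
$$|A_1-G(\bar\xi)A_2|\le\varepsilon'A_2\quad\text{on }X\times Y.\tag{9}$$
By the Funk–Hecke formula, a ridge term with direction $w$ contributes a polynomial of degree at most $N$ in $w\cdot x$. Hence $\operatorname{rank}A_i\le n(N+1)$.

*Step 3: rescaling.* Sinkhorn's theorem [24] states that a square matrix with positive entries becomes doubly stochastic after multiplying its rows and columns by suitable positive numbers. Apply this scaling to $A_2$, and the same scaling to $A_1$. This preserves (9) and the ranks. Now $\|A_2\|_{op}\le1$, and $\|A_1\|_{op}\le C$ because $|A_1|\le CA_2$ entrywise. Both trace norms are therefore at most $Cn(N+1)$.

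For $S\subset\{1,\dots,m\}$, the matrix $\prod_{l\in S}\xi_l(x,y)$ depends only on $x+y$ modulo $\mathbb Z^d$. By the discrete Fourier bound for $u$, its operator norm is at most $|X|(2/K)^{r|S|/2}$. For $\xi\in\{\pm1\}^m$, put
$$a_i(\xi)=|X|^{-1}\sum_{(x,y):\ \xi(x,y)=\xi}A_i(x,y).$$
Then $\sum_\xi a_2(\xi)=1$ and $|a_1-G(\bar\xi)a_2|\le\varepsilon'a_2$. By trace duality, every Walsh coefficient of $a_i$ of order at least $k$ is at most $Cn(1+H)K^{3-rk/2}$.

Suppose this bound tends to zero along a sequence. A limit of $(a_1,a_2)$ then has degree below $k$. Averaging it over permutations of the coordinates gives polynomials of degree below $k$ in $\bar\xi$ [25]. These satisfy (8), contrary to Step 1. Hence $n(1+H)\ge cK^{rk/2-3}$ for all large $B$. Since $B<(2K)^{r/2+5}$, the theorem follows by taking $r$ large. ∎

## Appendix B. Approximation error

### B.1 Preliminaries

Let $Z'\sim\mathcal N(\sqrt{1-\beta_t}\,z,\beta_tI)$. This is the backward transition of the forward chain started from $\gamma$. Gaussian integration by parts gives
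$$\mathbb E\,g_{t-1}(Z')=g_t(z),\qquad\mathbb E\big[g_{t-1}(Z')(Z'-\sqrt{1-\beta_t}\,z)\big]=\frac{\beta_t}{\sqrt{1-\beta_t}}\nabla g_t(z).\tag{10}$$
Under $\mathbf Q$, the law of $Z_{t-1}$ given $Z_t=z$ has density $f_{t-1}/f_t(z)$ with respect to the law of $Z'$. This proves (1).

Next, $\sum_t\lambda_t\alpha_t=1-\alpha_T\le1$. With $\bar\beta=\max_t\beta_t$ and norms in $L^2(\gamma)$, we also have
$$(1-\alpha_T)\operatorname{Var}_\gamma g-\bar\beta\|\nabla g\|^2\le\sum_t\lambda_t\|\nabla g_t\|^2\le\operatorname{Var}_\gamma g.\tag{11}$$
To see this, expand $g$ in Hermite polynomials. A component of degree $j\ge1$ and unit norm contributes $\sum_t\lambda_tj\alpha_t^j$. Each summand lies between $(1-\bar\beta)^{j-1}(\alpha_{t-1}^j-\alpha_t^j)$ and $\alpha_{t-1}^j-\alpha_t^j$. The sum thus lies between $1-j\bar\beta-\alpha_T$ and $1$.

The next lemma is a weighted form of Barron's sampling argument [3].

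**Lemma 3.** *Let $\|g\|_{(1)}\le A$, $\ell\ge1$ and $n\ge2$, and let $\chi\ge0$ be a bounded function. There is a shallow SignReLU network $h$ of width $n$ with*
$$\int|h-g|^2\chi\,d\gamma\le CA^2\Big(\frac{\ell^2}n\int\chi\,d\gamma+\|\chi\|_\infty e^{-\ell^2/2}\Big).$$

*Proof.* Write $g(z)=\int\psi_y(w_y\cdot z)\,d|\mu|(y)$, with $|w_y|=1$, $|\psi_y|\le1$ and $|\psi_y'|\le|y|$. Replace $\psi_y(t)$ by
$$\psi_y(-\ell)+\int_{-\ell}^\ell\psi_y'(c)\mathbf 1_{t>c}\,dc.$$
The two agree for $|t|\le\ell$, so $g$ changes by at most $CAe^{-\ell^2/4}$ in $L^2(\gamma)$.

The new function is the mean of a random constant or threshold function of amplitude at most $C\ell A$. An average of $\lfloor n/2\rfloor$ independent copies has variance at most $C\ell^2A^2/n$ at every point. Integrate against $\chi\,d\gamma$ and fix a good realization. Finally, $\sigma(Nt+1)-\sigma(Nt)$ tends boundedly to $\mathbf 1_{t>0}$ for $t\ne0$, so each threshold can be replaced by two neurons. ∎

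### B.2 Proof of Theorem 3

The Fourier representation gives
$$\|f_t\|_{(1)}\le B,\qquad\|\nabla f_t\|_{(1)}\le\sqrt{\alpha_t}\,B,\qquad\sup_z\|\nabla^2\log f_t(z)\|_F\le C\alpha_tB^2.$$
Also $|f_t-1|\le\delta$, and $\|\cdot\|_{(1)}$ is submultiplicative.

*Part 1.* Let $\pi$ be the law of $Z_{t-1}$ given $Z_t=z$, and let $c=\mathbb E\nabla\log f_{t-1}(Z')$. The density of $\pi$ relative to the law of $Z'$ is at most $3$. The Gaussian log-Sobolev and Poincaré inequalities give
$$D_{KL}\big(\pi\,\|\,\mathcal N(\sqrt{1-\beta_t}\,z+\beta_tc,\beta_tI)\big)\le\frac{\beta_t}2\int|\nabla\log f_{t-1}-c|^2d\pi\le C\beta_t^2\alpha_{t-1}^2B^4.$$
Centering the Gaussian at the true mean $f_{\rho,t}(z)$ can only decrease the divergence. Moreover, $\sum_t\beta_t\alpha_{t-1}\le1$ and $D_{KL}(q_T\|\gamma)\le\operatorname{Var}_\gamma f_T\le\alpha_T$. The chain rule gives $D_0\le\alpha_T+CB^4\bar\beta=O(1/B)$.

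*Part 2.* Let $\bar v_t=\nabla f_t\sum_{j=0}^{k-2}(1-f_t)^j$, with $\bar v_t=0$ when $k=1$. Then $s_t-\bar v_t=(1-f_t)^{k-1}s_t$. By (11),
$$\mathcal E(\bar v)\le\delta^{2k-2}\operatorname{Var}_\gamma f\le\delta^{2k}.$$
We have $\|\bar v_t\|_{(1)}\le k\sqrt{\alpha_t}(1+B)^{k-1}$. Lemma 3, with $\chi=1$ and $\ell=\log B$, gives shallow networks $v_t$ such that
$$\sum_t\lambda_t\|v_t-\bar v_t\|^2\le C_kB^{2k-2}\big(n^{-1}\log^2B+e^{-(\log B)^2/2}\big)=o(1).$$
The claim follows from the triangle inequality.

*Part 3.* Since $f_t\ge\frac12$,
$$\Big|\frac{h_1}{\max\{h_2,\frac12\}}-s_t\Big|\le2|h_1-\nabla f_t|+4|\nabla f_t|\,|h_2-f_t|.$$
Apply Lemma 3 with $\ell=\log B$ twice: to $\nabla f_t$ with $\chi=1$, and to $f_t$ with $\chi=|\nabla f_t|^2\le\alpha_tB^2$. Summing over $t$ with (11) gives
$$\mathcal E(v)\le CB^2n^{-1}\log^2B+CB^4e^{-(\log B)^2/2}=o(1).\qquad∎$$

## Appendix C. Excess KL risk: proof of Theorem 4

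Part 1 and the statement about ratio denoisers follow from (2) and Theorem 3. We prove part 2.

Since $a<2k$, we can fix $r$ so large that
$$(r/2+5)\,a/2+2+(2-r/2)k<0.\tag{12}$$
On $(\mathbb R^r)^k$, define
$$f(x)=1-\frac\delta k\sum_{l=1}^kb(x_l),\qquad\Psi(x)=\prod_{l=1}^kb(x_l).$$
By oddness, $\int f\,d\gamma=1$. By (6), $f$ satisfies Assumption 1 for large $B$. Smoothing acts block by block, so $f_t$ and $\Psi_t$ have the same form with $b_t$ in place of $b$.

For sequences of vector fields, write $\langle v,v'\rangle_*=\sum_t\lambda_t\int v_t\cdot v_t'\,d\gamma$, with norm $\|\cdot\|_*$. Inside this bracket, $\nabla\Psi$ and $\Psi s$ denote the sequences $(\nabla\Psi_t)$ and $(\Psi_ts_t)$.

Let $v$ be trained, and put $\mathcal E=\mathcal E(v)$ and $\mathcal K=D_{KL}(q_0\|\hat p_0)$. For large $B$, Theorem 3 and (11) give
$$\mathcal E\le4\delta^{2k},\qquad\|v-s\|_*\le2\sqrt{\mathcal E},\qquad\|s\|_*\le2\delta.\tag{13}$$

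*Step 1: the score correlates with $\nabla\Psi$.* We have
$$-s_t\cdot\nabla\Psi_t=\frac\delta k\sum_l|\nabla b_t(z_l)|^2\prod_{l'\ne l}b_t(z_{l'})\;\sum_{j\ge0}\Big(\frac\delta k\sum_ib_t(z_i)\Big)^j.$$
Expand the powers and integrate against $\gamma$. Each term is a positive multiple of a product of factors $\int b_t^i\,d\gamma$ and $\int|\nabla b_t|^2b_t^i\,d\gamma$. These factors vanish for odd $i$, by reflection of the first coordinate, and are nonnegative for even $i$.

For each $l$, keep only the monomial $\prod_{l'\ne l}b_t(z_{l'})$ from the power $j=k-1$. Its coefficient is $(k-1)!(\delta/k)^{k-1}$. This gives
$$-\int s_t\cdot\nabla\Psi_t\,d\gamma\ge c_k\delta^k\|\nabla\Psi_t\|^2.$$
The Gaussian has bounded density modulo $\mathbb Z^r$, so (6) gives $\operatorname{Var}_\gamma\Psi\to1$. Also $\bar\beta\|\nabla\Psi\|^2\le kB^{-3}$. By (11),
$$-\langle s,\nabla\Psi\rangle_*\ge c_k\delta^k-o(1).\tag{14}$$

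*Step 2: the network does not.* As a function of $\sqrt{\alpha_t}\,z$, each partial derivative of $\Psi_t$ is a trigonometric polynomial of degree at most $L$ in each variable. Its coefficient at $\omega$ has modulus at most
$$2\pi\sqrt{\alpha_t}\,|\omega|_\infty\,(2/K)^{rk/2}\,e^{-2\pi^2(1-\alpha_t)|\omega|^2}.$$
If $\alpha_t\ge\frac12$, apply the Gaussian case of Lemma 2 and (7) to each coordinate of $v_t$. If $\alpha_t<\frac12$, summing the coefficients gives $\|\nabla\Psi_t\|_\infty\le C\sqrt{\alpha_t}K^{-rk/2}$. In both cases,
$$\Big|\int v_t\cdot\nabla\Psi_t\,d\gamma\Big|\le C_{r,k}\sqrt{\alpha_t\,n}\;K^{2+(2-r/2)k}\,\|v_t\|_{L^2(\gamma)}.$$
Sum over $t$ by Cauchy–Schwarz, using $\sum_t\lambda_t\alpha_t\le1$ and $\|v\|_*=O(1)$. By (12),
$$\langle v,\nabla\Psi\rangle_*=o(1).\tag{15}$$

*Step 3: transfer to the generated law.* Put $\varphi=(\Psi/f)(Z_0)$, so that $|\varphi|\le2$. Let
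$$\Lambda_v=\log\frac{d\mathbf Q}{d\mathbf P_v},\qquad\Delta_t=\frac{\beta_t}{\sqrt{1-\beta_t}}(v_t-s_t)(Z_t).$$
Expanding the Gaussian transition densities gives
$$\Lambda_v-\Lambda_s=\sum_t\frac{|\Delta_t|^2}{2\beta_t}-\sum_t\frac{(Z_{t-1}-f_{\rho,t}(Z_t))\cdot\Delta_t}{\beta_t}.$$
The signed measure $\varphi\,\mathbf Q$ is the forward chain started from $\Psi\gamma$. Multiply the last identity by $\varphi$, take expectations under $\mathbf Q$, and use (10) with $g=\Psi$. This yields
$$\langle v-s,\nabla\Psi-\Psi s\rangle_*=\mathbb E\Big[\varphi\sum_t\frac{|\Delta_t|^2}{2\beta_t}\Big]-\mathbb E[\varphi\Lambda_v]+\mathbb E[\varphi\Lambda_s].$$

The first term on the right is at most $2\mathcal E$ in absolute value. For the other two, we use a consequence of $\log x\le x-1$ and Pinsker's inequality:
$$\mathbb E_q|\log(q/p)|\le D_{KL}(q\|p)+\sqrt{2D_{KL}(q\|p)}.$$
Since $D_0\to0$, the third term is $o(1)$.

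For the second term, write $\mathbb E[\Lambda_v\mid Z_0]=\log(q_0/\hat p_0)(Z_0)+J(Z_0)$. Here $J\ge0$ is the divergence between the two path laws conditioned on $Z_0$. By (2), $\mathbb EJ=D_0+\mathcal E-\mathcal K$. Hence $|\mathbb E\varphi\Lambda_v|\le2(\sqrt{2\mathcal K}+D_0+\mathcal E)$. Altogether,
$$|\langle v-s,\nabla\Psi-\Psi s\rangle_*|\le3\sqrt{\mathcal K}+4\mathcal E+o(1).\tag{16}$$

*Step 4: conclusion.* By (13) and $|\Psi_t|\le1$, we have $|\langle v-s,\Psi s\rangle_*|\le4\delta\sqrt{\mathcal E}$. Combining this with (14), (15) and (16),
$$c_k\delta^k\le3\sqrt{\mathcal K}+4\mathcal E+4\delta\sqrt{\mathcal E}+o(1)\le3\sqrt{\mathcal K}+24\,\delta^{k+1}+o(1).$$
The $o(1)$ terms are uniform over admissible schedules and trained denoisers. Since $\delta\le c_k/100$, it follows that $\sqrt{\mathcal K}\ge c_k\delta^k/4$ for all large $B$. ∎
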